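# Continuous Trajectories Gain Half a Derivative: Sharp Error Laws for the Stochastic Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bouncy Particle Sampler (BPS) returns a continuous trajectory, and averages along it have been observed to beat discrete samples on rapidly varying test functions. We determine this gain, for exact and mini-batch gradients in dimension $d\ge2$. Assume that the gradients are Lipschitz in mean square and that the refreshment rate is comparable to a local gradient scale. We give the stationary variance of every square-integrable test function, at every run length beyond one segment time. The bounds are two-sided, need no convexity or mixing assumption, and have constants independent of the dimension, the target and the noise. Next assume a rapidly decaying target, polynomially growing event rates and exponential mixing in $L^2$. For $d\ge4$ we prove that a trajectory of length $S$ approximates the target in Wasserstein distance with error asymptotic to $\beta_d\,S^{-1/(d-1)}\int\pi^{(d-2)/(d-1)}$. The constant $\beta_d$ depends only on $d$, and no curve attains a better order.

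## 1. Introduction

Most Markov chain Monte Carlo algorithms produce a list of points. Piecewise deterministic samplers such as the BPS (Peters & de With, 2012; Bouchard-Côté et al., 2018) produce a polygonal curve, along which a test function can be integrated without further access to the data. This is attractive for large datasets, where gradients dominate the cost.

Pakman et al. (2017) showed that the BPS tolerates mini-batch gradients, and they put forward the continuous output as one of its main benefits. They predicted that the curve beats discrete samples when the length scale $r$ of the test function is below the segment length $b$, and that gradient noise erodes this benefit by shortening the segments. They supported the prediction with an experiment.

The convergence theory developed since then cannot settle the matter. It bounds the variance of a time average by $\mathrm{Var}_\pi(f)$ times the relaxation time, divided by the run length (Andrieu et al., 2021; Lu & Wang, 2022). Such a bound treats all test functions alike and never improves on independent sampling. The underlying question is how accurate the sampler is for a *given* test function.

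Our first result answers this question up to constants (Theorem 1). It holds for mean-square Lipschitz gradients, when refreshments occur at a rate comparable to the local gradient scale. If that scale is a constant $1/b$, the result says that $n$ segments estimate a unit-variance function of length scale $r$ with variance

$$\asymp\ \min\Big\{1,\ \frac1n\Big(\frac rb+\frac{r^2}{b^2}\Big)\Big\}.$$

The constants do not depend on the dimension, the target or the noise. At short scales the variance is a Sobolev norm of order $-1/2$, where independent samples give the $L^2$ norm.

Our second result concerns the curve as an approximation of the whole target (Theorem 3). Under mixing and tail assumptions, and for $d\ge4$, we find the exact first-order asymptotics of its Wasserstein error. The exponent is $1/(d-1)$, whereas no set of points can improve on $1/d$. The limit is unaffected by the noise and the refreshment rate.

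Section 2 defines the process, and Sections 3 and 4 state the results. Section 5 covers earlier work and Section 6 gives two examples. The proofs are in the Supplementary Material.

## 2. The Bouncy Particle Sampler with Noisy Gradients

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$, with $d\ge2$ and $U\in C^1$. Let $g$ be a random vector field, such as a mini-batch gradient, with $E_g\,g(w)=\nabla U(w)$. Exact gradients are a special case.

The velocity $v$ has the uniform law $\kappa$ on the sphere of radius $\sqrt d$. This differs from the unit-speed convention by a change of time unit, and gives each coordinate of $v$ unit variance. Let $\Pi$ denote averaging over $v$, and let $R_gv=v-2(v\cdot g)g/|g|^2$. With refreshment rate $\gamma(w)\ge0$, the generator is

$$\mathcal Lu=Xu+Bu+\gamma(\Pi u-u),\tag{1}$$

where

$$Xu=v\cdot\nabla_wu,\qquad Bu=E_g\big[(v\cdot g)_+\,\delta u\big],\qquad \delta u=u(w,R_gv)-u(w,v).$$

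Thinning with a valid bound and a fresh mini-batch at each proposal simulates this process. We do not study the bias caused by invalid bounds.

Under either assumption below, the event rate is locally bounded and integrable, and $\mu=\pi\otimes\kappa$ is invariant (Pakman et al., 2017; Fearnhead et al., 2018). We always start from $\mu$. We write $P_t$ for the semigroup and

$$\pi_T=\frac1T\int_0^T\delta_{w_t}\,dt$$

for the occupation measure. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$ or $L^2(\mu)$. The adjoint of $\nabla$ is $\nabla^*\phi=-\operatorname{div}\phi+\nabla U\cdot\phi$, so $-\nabla^*\nabla$ generates the Langevin diffusion.

## 3. The Variance of Trajectory Averages

### 3.1 A two-sided formula

**Assumption A.** There are $L>0$, $\theta\in(0,1]$ and an $L$-Lipschitz, $\pi$-integrable function $\Lambda$ such that

$$E_g|g(w)-g(w')|^2\le L^2|w-w'|^2,\qquad \Lambda^2\ge\max\{Ld,\ E_g|g|^2\},\qquad \theta\Lambda\le\gamma\le\Lambda/\theta .$$

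The smallest choice, $\Lambda=\max\{Ld,E_g|g|^2\}^{1/2}$, is automatically $L$-Lipschitz. For exact gradients it is also integrable. The bounce rate averaged over $v$ is at most $\Lambda/2$, so $b=1/\Lambda$ is the typical duration of a segment. It is also the typical displacement of one coordinate along a segment.

Let $H=(\Lambda^2+\nabla^*\nabla)^{1/2}$, and define

$$\|f\|_{\rm diff}=\sup\big\{\langle f,h\rangle:\ h\in C_c^\infty,\ \|\Lambda^{-1/2}\nabla h\|\le1\big\},$$

$$\mathcal N(f)=\|f\|_{\rm diff}^2+\langle f,H^{-1}f\rangle,\qquad V_T(f)=\inf_{f_1\in L^2(\pi)}\Big\{\|f-f_1\|^2+\frac{\mathcal N(f_1)}T\Big\}.$$

None of these quantities involves the velocity or the bounces.

**Theorem 1.** *Under Assumption A there is a constant $C$, depending only on $\theta$, such that for all $f\in L^2(\pi)$ with $\pi(f)=0$ and all $T\ge1/\inf\Lambda$,*

$$C^{-1}V_T(f)\le\operatorname{Var}\pi_T(f)\le C\,V_T(f).$$

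See Supp. Material A for the proof. Since $\mathcal N$ is convex and lower semicontinuous, $TV_T(f)$ increases to $\mathcal N(f)$. Hence the upper and lower limits of $T\operatorname{Var}\pi_T(f)$ both lie within a factor $C$ of $\mathcal N(f)$.

In particular, the Monte Carlo rate holds for $f$ if and only if $\|f\|_{\rm diff}<\infty$. This is the condition of Kipnis & Varadhan (1986) for the reversible diffusion generated by $-\nabla^*\Lambda^{-1}\nabla$. The equivalence covers multimodal and heavy-tailed targets.

### 3.2 Continuous versus discrete samples

Suppose that $\Lambda=1/b$ is constant. This is possible when $E_g|g|^2$ is bounded, as in logistic regression with a flat prior and a proper posterior. Let $\nu_f$ be the spectral measure of $(\nabla^*\nabla)^{1/2}$ at $f$, and associate to the frequency $\omega$ the length $r=1/\omega$. Minimizing frequency by frequency gives, with $n=T/b\ge1$,

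$$\operatorname{Var}\pi_T(f)\asymp\int\min\Big\{1,\ \frac1n\Big(\frac rb+\frac{r^2}{b^2}\Big)\Big\}\,\nu_f(d\omega).\tag{2}$$

Now evaluate $f$ only at $n$ independent uniform times in $[0,T]$, with $n$ an integer. Conditioning on the trajectory shows that the sample mean has variance exactly

$$\Big(1-\frac1n\Big)\operatorname{Var}\pi_T(f)+\frac{\|f\|^2}n .$$

Thus the continuous average gains a factor of order $b/r$ when $r<b$, and only a constant factor when $r>b$.

## 4. Convergence of the Occupation Measure

In this section the refreshment rate is not tied to the gradient, and the noise need not be regular. We assume mixing instead.

**Assumption B.** The function $E_g|g(w)|+\gamma(w)$ grows at most polynomially, and $\pi(w)$ decays faster than every power of $|w|$. There are $C_0,\nu>0$ such that $\|P_th\|\le C_0e^{-\nu t}\|h\|$ for all centered $h\in L^2(\mu)$.

Andrieu et al. (2021) give sufficient conditions for this decay, which include Gaussian targets with positive refreshment. Let $\|f\|_{H^s}$ denote the usual Sobolev norm on $\mathbb R^d$.

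**Proposition 2.** *Under Assumption B, fix $R_0>0$. There is a function $C(z)$, decaying faster than every power of $|z|$, such that for $T\ge1$ and all square-integrable $f$ supported in the ball of radius $R_0$ about $z$,*

$$\operatorname{Var}\pi_T(f)\le C(z)\,\|f\|^2_{H^{-1/2}}/T .$$

The distance $W_1(\pi_T,\pi)$ is the largest error over all 1-Lipschitz test functions. The trajectory has length $\sqrt d\,T$.

**Theorem 3.** *Let Assumption B hold.*

*(a) If $d\ge4$, then as $T\to\infty$,*

$$(\sqrt d\,T)^{\frac1{d-1}}\,W_1(\pi_T,\pi)\ \longrightarrow\ \beta_d\int\pi(w)^{\frac{d-2}{d-1}}\,dw\qquad\text{in }L^1,$$

*where $\beta_d\in(0,\infty)$ depends only on $d$.*

*(b) $E\,W_1(\pi_T,\pi)$ is $O(T^{-1/2})$ if $d=2$, and $O((\log T/T)^{1/2})$ if $d=3$.*

*(c) There is $c>0$, depending on $\pi$, with the following property. Every probability measure carried by a curve of length $S\ge1$ is at distance at least $cS^{-1/(d-1)}$ from $\pi$. Every probability measure carried by $n$ points is at distance at least $cn^{-1/d}$.*

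See Supp. Material B and C for the proofs. Part (c) is a classical volume bound, included for comparison.

The constant $\beta_d$ is the transport cost per unit volume of an isotropic Poisson line process. The transport takes place at the scale $T^{-1/(d-1)}$, which is eventually far below the segment length. At that scale the trajectory looks like a collection of independent straight lines. Gradient noise therefore affects the cost of simulating a unit of length, but not the limiting accuracy that this length provides.

## 5. Related Works

**Convergence of the BPS:** Andrieu et al. (2021) and Lu & Wang (2022) give explicit $L^2$ rates, and Lu & Luo (2026a,b) give entropy and query bounds. These results control the slowest observable. Bierkens & Duncan (2017) compute asymptotic variances for the one-dimensional Zig-Zag process. High-dimensional scaling limits describe particular observables (Deligiannidis et al., 2021; Bierkens et al., 2022; see Bierkens, 2026, for a survey). We know of no earlier two-sided estimate for all test functions.

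**Velocity averaging:** The gain of half a derivative for velocity averages in transport equations is due to Golse et al. (1988). Our Lemma 4 is a version with dimension-free constants and a source term adapted to bounces. The test function in Supp. Material A.3 is a weighted form of the one used in hypocoercivity by Dolbeault et al. (2015). The use of the resolvent follows Kipnis & Varadhan (1986).

**Empirical measures:** For independent points, limits like Theorem 3(a) go back to Dobrić & Yukich (1995) and Barthe & Bordenave (2013). We borrow the pairing of two cell problems from the latter, Fourier smoothing from Bobkov & Ledoux (2021), and stationary gradient fields from stochastic homogenization (Jikov et al., 1994). Elliptic diffusions, whose paths have infinite length, have exponent $1/(d-2)$ in high dimension (Wang & Zhu, 2023). Mariani & Trevisan (2023) relate the Brownian case to interlacements, which play the role of our line process. Optimally designed curves are studied by Mosconi & Tilli (2005).

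## 6. Examples

### 6.1 An oscillating test function

Take $\pi=N(0,I_d)$ and $g(w)=w+\mathsf n$, where the noise $\mathsf n$ is centered and $E|\mathsf n|^2=\sigma^2$. Let $\gamma=\Lambda=\max\{d,|w|^2+\sigma^2\}^{1/2}$ and $b=(d+\sigma^2)^{-1/2}$. Following Pakman et al. (2017), consider $f=\sin(w_1/r)$ with $r\le1$.

We have $f=\nabla^*(\psi e_1)$, where $\psi=e^{w_1^2/2}\int_{|w_1|}^\infty\sin(s/r)e^{-s^2/2}ds$ satisfies $|\psi|\le2r$. Hence $\|f\|^2_{\rm diff}\lesssim r^2/b$. Also $\langle f,h\rangle=\langle\psi,\partial_1h\rangle\le2r\|Hh\|$, which gives $\langle f,H^{-1}f\rangle\lesssim r$.

Conversely, testing with $h=f$ gives $\|f\|^2_{\rm diff}\gtrsim r^2/b$. Cauchy–Schwarz gives $\langle f,H^{-1}f\rangle\ge\|f\|^3/\|Hf\|\gtrsim\min(r,b)$. By Theorem 1, for large $T$,

$$T\operatorname{Var}\pi_T(f)\asymp r+r^2\sqrt{d+\sigma^2},$$

with absolute constants. Noise leaves the first term unchanged and narrows the range of $r$ in which that term dominates.

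### 6.2 Marginal densities

Under Assumption B, suppose that the density of $w_1$ is $s$-Hölder at a point $a$, with $0<s\le1$. Let $K$ be a bounded, compactly supported probability density, and let $f=h^{-1}K((w_1-a)/h)$ with $h\le1/2$.

Split $f$ with a smooth partition of unity on the unit lattice. As a function of $w_1$, each piece has a bounded Fourier transform and squared $L^2$ norm $O(1/h)$. Its squared $H^{-1/2}$ norm is therefore $O(\log(1/h))$. Summing standard deviations with Proposition 2 gives $\operatorname{Var}\pi_T(f)=O(\log(1/h)/T)$.

With $h=T^{-1/(2s)}$, the marginal density is estimated with mean squared error $O(\log T/T)$, for every such $s$. The same kernel applied to $n$ independent samples has variance of order $1/(nh)$. Nearly parametric rates from continuous observation are known for other processes (Castellana & Leadbetter, 1986).

## 7. Conclusions

Under the stated assumptions, integrating along the BPS trajectory gains exactly half a derivative on the test function, and one dimension in the Wasserstein rate for $d\ge4$. Both gains survive mini-batch noise.

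The constant in Theorem 1 depends on $\theta$, so the theorem is not sharp when refreshments are much rarer than bounces. We have not computed $\beta_d$, and Theorem 3(b) gives only upper bounds. We have also not counted the cost of integrating the test function along the segments.

---

# Supplementary Material

## A. Proof of Theorem 1

In A.1 the implied constants are absolute. In the rest of this section they depend only on $\theta$.

We use the Heinz–Kato inequality (Kato, 1961). Let $A_1,A_2$ be positive self-adjoint operators, and suppose $\|Sh\|\le M\|h\|$ and $\|A_2Sh\|\le M\|A_1h\|$. Then $\|A_2^{1/2}Sh\|\le M\|A_1^{1/2}h\|$.

### A.1 A dimension-free averaging lemma

In this subsection, norms use Lebesgue measure in $w$. Put $\|k\|_{s,\lambda}^2=\langle k,(\lambda^2-\Delta)^sk\rangle$.

**Lemma 4.** *Let $G$ be a random vector field with $E_g|G|^2\le4\lambda^2$ and mean-square Lipschitz constant at most $4\lambda^2/d$. Let $y(w,v)$, $p(w)$, $s_0(w,v)$ and the random function $s_1(w,v)$ be square integrable. Suppose that, in distributions,*

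$$Xy=-p+s_0+E_g[(v\cdot G)s_1].$$

*Then*

$$\|\Pi y\|_{1/2,\lambda}^2+\|p\|_{-1/2,\lambda}^2\lesssim\lambda\|y\|^2+\lambda^{-1}\|s_0\|^2+\lambda\|s_1\|^2 .$$

*Proof.* By scaling, take $\lambda=1$. The density of $v_1$ is proportional to $(1-t^2/d)^{(d-3)/2}$, and on $[-1,1]$ it lies between two positive absolute constants. Hence

$$m(\xi):=\int\frac{d\kappa}{1+(\xi\cdot v)^2}\asymp\frac1{1+|\xi|},\qquad\int\frac{|a\cdot v|^2\,d\kappa}{1+(\xi\cdot v)^2}\lesssim\frac{|a|^2}{1+|\xi|}.\tag{A.1}$$

For the second bound, take $\xi$ parallel to $e_1$. Then use $E[v_2^2\mid v_1]\le2$ and $v_1^2/(1+|\xi|^2v_1^2)\le\min(v_1^2,|\xi|^{-2})$.

For a Schwartz function $k$, define

$$\Phi_e=\tfrac12\int e^{-|t|}k(w+tv)\,dt,\qquad\Phi_o=\tfrac12\int\operatorname{sign}(t)e^{-|t|}k(w+tv)\,dt .$$

These are even and odd in $v$, respectively. They satisfy $X\Phi_e=\Phi_o$ and $X\Phi_o=\Phi_e-k$. Moreover $\Pi\Phi_e=m(D)k$, where $m(D)$ is the Fourier multiplier with symbol $m$. We claim that both functions satisfy

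$$\|\Phi\|+\|(v\cdot G)\Phi\|\lesssim\|k\|_{-1/2,1}.\tag{A.2}$$

Write $\Phi=\int c(t)k(w+tv)dt$. Its Fourier multiplier has squared modulus at most $1/(1+(\xi\cdot v)^2)$, so (A.1) bounds $\|\Phi\|$. For the other term, put $q(t)=v\cdot(G(w)-G(w+tv))$ and split

$$(v\cdot G)\Phi=\int c(t)\,v\cdot(Gk)(w+tv)\,dt+\int c(t)q(t)\,k(w+tv)\,dt .$$

By (A.1), the first integral has norm $\lesssim\|Gk\|_{-1/2,1}$. The map $\Psi\mapsto E_g[G\cdot\Psi]$ is bounded on $L^2$ and on $H^1$ with absolute constants, hence on $H^{1/2}$. By duality, $\|Gk\|_{-1/2,1}\lesssim\|k\|_{-1/2,1}$.

For the second integral, note that $q(0)=0$. Since $|v|^2=d$, the function $q$ is 4-Lipschitz in $t$ in mean square. Thus $cq$ is Lipschitz, and its derivative has root mean square $\lesssim(1+|t|)e^{-|t|}$, uniformly in $(w,v)$. Integrate by parts against $K_t=\int_0^tk(w+sv)ds$. The multiplier of $K_t$ has squared modulus at most $(t^2+4)/(1+(\xi\cdot v)^2)$, so $\|K_t\|\lesssim(1+|t|)\|k\|_{-1/2,1}$. Minkowski's inequality now gives (A.2).

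Let $s=s_0+E_g[(v\cdot G)s_1]$. Pairing the equation with $\Phi_o$ and with $\Phi_e$ gives

$$\langle\Pi y,k\rangle=\langle y,\Phi_e\rangle+\langle s,\Phi_o\rangle,\qquad\langle p,m(D)k\rangle=\langle y,\Phi_o\rangle+\langle s,\Phi_e\rangle .$$

By (A.2), both right sides are $\lesssim(\|y\|+\|s_0\|+\|s_1\|)\|k\|_{-1/2,1}$. Take the supremum over $k$ in the first identity, and let $k\to p$ in the second. ∎

### A.2 The resolvent equation

Both $(E\,\pi_T(f)^2)^{1/2}$ and $V_T(f)^{1/2}$ are seminorms bounded by $\|f\|$. It therefore suffices to prove $E\,\pi_T(f)^2\asymp V_T(f)$ for bounded $f$.

Let $\alpha=1/T$, so that $\alpha\le\inf\Lambda$. Put

$$u=\int_0^\infty e^{-\alpha t}P_tf\,dt,\qquad\bar u=\Pi u,\qquad u^\perp=u-\bar u,\qquad f'=f-\alpha\bar u .$$

The function $u$ is bounded. Conditioning on the first event shows that it is locally Lipschitz along lines and solves $(\alpha-\mathcal L)u=f$. Equivalently,

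$$Xu=-f'+(\alpha+\gamma)u^\perp-Bu.\tag{A.3}$$

Reflections preserve $\kappa$ and reverse $v\cdot g$, so

$$\Pi B\psi=-\Pi[(v\cdot\nabla U)\psi].\tag{A.4}$$

Multiply (A.3) by $u$, integrate, and apply (A.4) to $\psi=u^2$. All terms are integrable because $\pi(\Lambda)<\infty$. We obtain

$$\mathcal E:=\langle f,u\rangle=\alpha\|u\|^2+\|\gamma^{1/2}u^\perp\|^2+\mathcal D,\qquad\mathcal D=\tfrac12\int E_g[(v\cdot g)_+(\delta u)^2]\,d\mu .$$

In particular $\|\Lambda^{1/2}u^\perp\|^2\lesssim\mathcal E$.

Next pair (A.3) with $h\in C_c^\infty(\mathbb R^d)$. By (A.4), $\langle f',h\rangle=\langle u^\perp,v\cdot\nabla h\rangle$. Thus

$$\|f'\|^2_{\rm diff}\lesssim\mathcal E.\tag{A.5}$$

### A.3 Scales above the segment length

Let $h(w)$ minimize

$$I=\|\Lambda^{1/2}(\bar u-h)\|^2+\|\Lambda^{-1/2}\nabla h\|^2 .$$

The minimum is finite, as the choice $h=0$ shows. We prove that

$$I\lesssim\mathcal E.\tag{A.6}$$

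Put $\phi=\Lambda^{-1}\nabla h$. The Euler–Lagrange equation is $\nabla^*\phi=\Lambda(\bar u-h)$, and testing it with $h$ gives $\langle\bar u,\nabla^*\phi\rangle=I$. Its coefficients are locally Lipschitz, so $h\in H^2_{\rm loc}$.

For a compactly supported vector field $\psi\in H^1$, integration by parts gives

$$\|\nabla\psi\|^2=\|\nabla^*\psi\|^2-\int\psi^T\nabla^2U\,\psi\,d\pi+\tfrac12\sum_{i,j}\|\partial_i\psi_j-\partial_j\psi_i\|^2 .$$

Apply this to $\psi=\zeta\Lambda^{-3/2}\nabla h$, where $\zeta$ is a cutoff increasing to 1 whose gradient tends uniformly to 0. The last sum involves only first derivatives of $h$. Since $|\nabla\Lambda|$ and $\|\nabla^2U\|_{\rm op}$ are at most $L\le\Lambda^2$, we get

$$\|\Lambda^{-1/2}\nabla\phi\|^2\lesssim I .$$

Now pair (A.3) with $v\cdot\phi$, using the same cutoffs. The term $f'$ vanishes by parity, leaving

$$I+\big\langle u^\perp,\ \operatorname{div}\phi-v^T(\nabla\phi)v+(v\cdot\nabla U)(v\cdot\phi)\big\rangle=\big\langle(\alpha+\gamma)u^\perp-Bu,\ v\cdot\phi\big\rangle .$$

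On the sphere, $\operatorname{Var}(v^TAv)\le2\|A\|_{\rm HS}^2$ and $E(v\cdot a)^2(v\cdot a')^2\le3|a|^2|a'|^2$. Also $|\nabla U|\le\Lambda$. Hence each term containing $u^\perp$ is $\lesssim(\mathcal EI)^{1/2}$. Finally,

$$|\langle Bu,v\cdot\phi\rangle|^2\le2\mathcal D\int E_g|v\cdot g|\,(v\cdot\phi)^2d\mu\lesssim\mathcal D\,\|\Lambda^{1/2}\phi\|^2\le\mathcal EI .$$

This proves (A.6).

### A.4 Scales below the segment length

Choose a smooth $\chi$ supported in $[1/2,2]$ with $\sum_j\chi(t/2^j)^2=1$ for $t>0$. Put $\chi_j=\chi(\Lambda/2^j)$, and discard the indices for which $\chi_j\equiv0$. The supports have bounded overlap, and $|\nabla\chi_j|\lesssim2^j/d$.

Fix $j$ and let $\lambda=2^j$. Let $G(w)$ be the projection of $g(w)$ onto the ball of radius $2\lambda$ in the Hilbert space of square-integrable random vectors. Projection onto a ball is 1-Lipschitz, so $G$ satisfies the hypotheses of Lemma 4. It equals $g$ on the support of $\chi_j$.

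By (A.3), the function $y=\chi_j\sqrt\pi\,(u-h)$ solves the equation of Lemma 4 with $p=\chi_j\sqrt\pi f'$ and

$$s_0=\chi_j\sqrt\pi\Big((\alpha+\gamma)u^\perp-v\cdot\nabla h-E_g\big[(v\cdot g)\,\delta u\,1_{\{0<v\cdot g\le\lambda\}}\big]\Big)+(v\cdot\nabla\chi_j)\sqrt\pi\,(u-h),$$

$$s_1=-\chi_j\sqrt\pi\,\delta u\,1_{\{v\cdot g>\lambda\}}-y/2 .$$

The square of the expectation in $s_0$ is at most $\lambda E_g[(v\cdot g)_+(\delta u)^2]$. Similarly, $\lambda E_g[(\delta u)^21_{\{v\cdot g>\lambda\}}]\le E_g[(v\cdot g)_+(\delta u)^2]$. Apply the lemma, sum over $j$, and use (A.6):

$$\sum_j\|\chi_j\sqrt\pi(\bar u-h)\|^2_{1/2,2^j}+\sum_j\|\chi_j\sqrt\pi f'\|^2_{-1/2,2^j}\lesssim\|\Lambda^{1/2}u^\perp\|^2+I+\mathcal D\lesssim\mathcal E.\tag{A.7}$$

The map $Jk=(\chi_j\sqrt\pi\,k)_j$ is an isometry from $L^2(\pi)$ into $\bigoplus_jL^2(dw)$. Since $|\nabla U|\le\Lambda$, both $J$ and $J^*$ are bounded, with absolute constants, between the norms $\|Hk\|$ and $(\sum_j\|k_j\|^2_{1,2^j})^{1/2}$. By Heinz–Kato they are also bounded between $\|H^{1/2}k\|$ and $(\sum_j\|k_j\|^2_{1/2,2^j})^{1/2}$.

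Use $k=J^*Jk$ for the first sum in (A.7), and duality with $\langle f',k\rangle=\langle Jf',Jk\rangle$ for the second. This gives

$$\|H^{1/2}(\bar u-h)\|^2+\langle f',H^{-1}f'\rangle\lesssim\mathcal E.\tag{A.8}$$

### A.5 From the resolvent to the variance

By (A.5) and (A.8), $\mathcal N(f')\lesssim\mathcal E$. Choosing $f_1=f'$ gives

$$TV_T(f)\le\alpha\|\bar u\|^2+\mathcal N(f')\lesssim\mathcal E .$$

Conversely, for any $f_1$, the bounds (A.6) and (A.8) give

$$\mathcal E=\langle f-f_1,\bar u\rangle+\langle f_1,h\rangle+\langle f_1,\bar u-h\rangle\lesssim\big(\sqrt T\,\|f-f_1\|+\mathcal N(f_1)^{1/2}\big)\mathcal E^{1/2}.$$

Here $h$ is approximated by test functions through cutoff and mollification. Thus $\mathcal E\asymp TV_T(f)$.

Let $\Sigma(t)=E(\int_0^tf(w_s)ds)^2$ and $\varphi(T)=T^2V_T(f)$. Let $\tau_T$ be exponential with mean $T$. Since $\Sigma(t)=2\int_0^t(t-s)\langle f,P_sf\rangle ds$,

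$$E\,\Sigma(\tau_T)=2T\mathcal E\asymp\varphi(T)\qquad\text{for all }T\ge1/\inf\Lambda .$$

Stationarity gives $\Sigma(t)\le2\Sigma(t+s)+2\Sigma(s)$. Averaging over $s=\tau_T$ yields

$$\sup_{t\le T}\Sigma(t)\le2(e+1)\,E\,\Sigma(\tau_T)\lesssim\varphi(T),$$

which is the upper bound.

For the lower bound, $\sqrt\Sigma$ is subadditive, so $\Sigma(t)\le2(t/T)^2\Sigma(T)+2\sup_{s\le T}\Sigma(s)$. Also $\varphi(KT)\ge K\varphi(T)$ for $K\ge1$. Averaging over $t=\tau_{KT}$ gives

$$cK\varphi(T)\le4K^2\Sigma(T)+C\varphi(T).$$

Taking $K=\max(1,2C/c)$ proves $\Sigma(T)\gtrsim\varphi(T)$. ∎

## B. Proof of Proposition 2

From here on, constants may depend on $d$ and on the quantities in Assumption B. By approximation we may take $f$ smooth. Put

$$u_0=\int_0^1(1-t)f(w+tv)\,dt,\qquad u_1=\int_0^1f(w+tv)\,dt .$$

Then $Xu_0=u_1-f$. Both Fourier multipliers are $O(1/(1+|\xi\cdot v|))$, and both functions are supported within a fixed distance of $z$. By (A.1),

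$$\|u_0\|^2+\|u_1\|^2\le C(z)\|f\|^2_{H^{-1/2}},$$

where $C(z)$ is a multiple of the supremum of $\pi$ near $z$.

At fixed $w$, the operator $\mathcal C=B+\gamma(\Pi-1)$ has norm at most $2(\sqrt d\,E_g|g|+\gamma)$ on $L^2(\kappa)$. This grows polynomially in $w$. With $Z_t=(w_t,v_t)$, Dynkin's formula gives

$$\int_0^Tf(w_t)dt=u_0(Z_0)-u_0(Z_T)+\mathcal M_T+\int_0^T(u_1+\mathcal Cu_0)(Z_t)\,dt .$$

The martingale $\mathcal M_T$ has variance equal to $T$ times the mean rate of squared jumps of $u_0$. This is at most $T\|u_0\|^2$ times a polynomial in $|z|$. By mixing, the last integral has variance at most $(2C_0/\nu)\,T\|u_1+\mathcal Cu_0\|^2$. All polynomial factors can be absorbed into $C(z)$. ∎

## C. Proof of Theorem 3

For part (c), the $\delta$-neighborhood of the curve has volume $O(S\delta^{d-1})$ when $\delta\le1$. That of $n$ points has volume $O(n\delta^d)$. Since $\pi$ is bounded, we can take $\delta$ of the stated order so that the neighborhood has mass at most $1/2$. Then $W_1\ge\delta/2$.

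### C.1 Removing the large scales

Let $\eta$ be a smooth radial probability density supported in the unit ball, and let $\eta_\delta$ be its dilation by $\delta\le1$. Write $\|\varsigma\|_*=\sup_{\operatorname{Lip}f\le1}\int f\,d\varsigma$ and $\varsigma_T=\pi_T-\pi$. Thus $W_1(\pi_T,\pi)=\|\varsigma_T\|_*$.

Take a smooth, translation-invariant partition of unity $(\chi_z)_{z\in\mathbb Z^d}$. Take translates $\tilde\chi_z$ of a cutoff, equal to 1 within distance 1 of $\operatorname{supp}\chi_z$. Put $Y_z(\xi)=\int\tilde\chi_ze^{i\xi\cdot w}d\varsigma_T$. Proposition 2 gives

$$E|Y_z(\xi)|^2\lesssim\frac{C(z)}{T(1+|\xi|)} .$$

If $f$ is 1-Lipschitz and $f(0)=0$, then $\|\chi_zf\|_{H^1}\lesssim1+|z|$. Fourier inversion and Cauchy–Schwarz give

$$\int(\eta_\delta*f)\,d\varsigma_T\lesssim\sum_z(1+|z|)\Big(\int\frac{|\hat\eta(\delta\xi)|^2|Y_z(\xi)|^2}{(1+|\xi|)^2}d\xi\Big)^{1/2}.$$

Therefore

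$$E\|\eta_\delta*\varsigma_T\|_*\lesssim T^{-1/2}\Big(\int\frac{|\hat\eta(\delta\xi)|^2}{(1+|\xi|)^3}d\xi\Big)^{1/2}.\tag{C.1}$$

The integral is $O(1)$ for $d=2$, $O(1+\log(1/\delta))$ for $d=3$, and $O(\delta^{3-d})$ for $d\ge4$. Since $\|\varsigma_T-\eta_\delta*\varsigma_T\|_*\le2\delta$, the choice $\delta=1/T$ proves part (b).

From now on $d\ge4$ and $\varepsilon=(\sqrt d\,T)^{-1/(d-1)}$. Define the odd vector kernel

$$a_R(y)=-\frac{y}{|S^{d-1}|\,|y|^d}\int_{|z|>|y|}\eta_R(z)\,dz .$$

It is supported in the ball of radius $R$, and $\|a_R\|_{L^1}\le R$. For Lipschitz $f$,

$$f(w)-\eta_R*f(w)=\int a_R(y)\cdot\nabla f(w+y)\,dy .$$

Put

$$W_{T,R}=\varepsilon^{-1}\sup_{\operatorname{Lip}f\le1}\int\nabla f\cdot(a_{R\varepsilon}*\pi_T)\,dw .$$

Oddness and the continuity of translations in $L^1$ give $\|a_{R\varepsilon}*\pi\|_{L^1}=o(\varepsilon)$. Applying (C.1) with $\delta=R\varepsilon$, we find

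$$\limsup_{T\to\infty}E\big|\varepsilon^{-1}W_1(\pi_T,\pi)-W_{T,R}\big|\lesssim R^{(3-d)/2}.\tag{C.2}$$

### C.2 The local limit

Parametrize lines by a unit direction $e$ and an offset $y\in e^\perp$. Consider the Poisson process of lines with intensity $\rho\,de\,dy$, where $de$ is the uniform probability. Let $\Gamma_\rho$ be the sum of the length measures of its lines. Its mean is $\rho$ times Lebesgue measure.

Define the magnified occupation measure $M_T^x(A)=\varepsilon^{-d}\pi_T(x+\varepsilon A)$.

**Lemma 5.** *Almost surely, the trajectory does not return to $w_0$ after its first event.*

*Proof.* Almost surely no event sends $v$ to $\pm v$. Indeed, a bounce does so only if $g$ is parallel to $v$, which has zero mean rate under $\mu$, and a refreshment does so with probability zero. So the second segment is not contained in the line of the first.

If a later segment is not contained in that line, it meets the line at most once. Event times have conditional densities, so almost surely the segment does not end at that point. By induction, no later segment is contained in the first line.

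By stationarity at rational times, the same holds for every segment. Hence only countably many times $s$ have $w_s$ on a later segment. Stationarity and Fubini's theorem show that $s=0$ is almost surely not one of them. ∎

**Lemma 6.** *Every sequence $T\to\infty$ has a subsequence along which, for almost every $(x,x')$, the pair $(M_T^x,M_T^{x'})$ converges in law, in the vague topology, to independent copies of $\Gamma_{\pi(x)}$ and $\Gamma_{\pi(x')}$.*

*Proof.* Let $\phi,\phi'\ge0$ be continuous and supported in the ball of radius $K$. Let $x\ne x'$ range over a compact set. Put

$$y_t=\frac{\sqrt d}\varepsilon\Big[\phi\Big(\frac{w_t-x}\varepsilon\Big)+\phi'\Big(\frac{w_t-x'}\varepsilon\Big)\Big],\qquad F(t)=E\,e^{-\int_0^ty_sds}.$$

Then $F(T)$ is the joint Laplace functional, and $Ey_0=O(1/T)$. By stationarity,

$$-F'(t)=E\big[y_0\,e^{-\int_0^ty_sds}\big].$$

Let $t_0=2K\varepsilon$, fix an integer $J\ge2$, and take $t\in[\sqrt T,T]$. We split the exponent into four time intervals.

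*The interval $[0,t_0]$.* Given $w_0$ near $x$ or $x'$, an event occurs in this interval with probability $O(\varepsilon)$. Otherwise the particle moves straight out of the support. Since

$$\int_{\mathbb R}\phi(y+se)\,e^{-\int_s^\infty\phi(y+s'e)ds'}ds=1-e^{-\int_{\mathbb R}\phi(y+se)ds},$$

we obtain

$$T\,E\big[y_0e^{-\int_0^{t_0}y}\big]\to\Psi:=\pi(x)\Psi(\phi)+\pi(x')\Psi(\phi'),$$

where $\Psi(\phi)=\iint(1-e^{-\int\phi(y+se)ds})\,de\,dy$. The Laplace functional of the claimed limit is $e^{-\Psi}$.

*The interval $[t_0,J]$.* Suppose that $w_0$ lies within $K\varepsilon$ of $x$; the case of $x'$ is symmetric. For $y$ to be nonzero in this interval, one of three things must happen:

1. An event occurs before $t_0$. This has probability $O(\varepsilon)$.
2. After its first event and before time $J$, the path comes within $2K\varepsilon$ of $w_0$. By Lemma 5, this probability tends to zero for almost every $w_0$.
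3. The path comes within $K\varepsilon$ of $x'$. For each path, the set of such $x'$ has volume $O(J\varepsilon^{d-1})$.

Integrating over $(x,x')$ shows that $T\,E[y_0\min(1,\int_{t_0}^Jy)]\to0$ in measure.

*The interval $[J,\sqrt T]$.* Put $A_j=\int_j^{j+1}y_sds$. We have $\|\phi(\cdot/\varepsilon)\|^2_{H^{-1/2}}\lesssim\varepsilon^{d+1}$, so Proposition 2 gives $EA_0^2\lesssim1/T$. Stationarity, the Markov property and mixing yield

$$T\,E\Big[y_0\int_J^{\sqrt T}y\Big]\le T\sum_{j=J}^{\lceil\sqrt T\rceil}E[A_0A_j]\lesssim T^{-1/2}+e^{-\nu J}.$$

*The interval $[\sqrt T,t]$.* The variable $Ty_0e^{-\int_0^{t_0}y}$ has $L^2$ norm polynomial in $T$. By mixing, its covariance with $e^{-\int_{\sqrt T}^ty}$ is $o(1)$. The latter variable has mean $F(t-\sqrt T)=F(t)+O(T^{-1/2})$.

Together, these estimates give

$$-TF'(t)=\Psi F(t)+o(1)+O(e^{-\nu J}),$$

uniformly in $t\in[\sqrt T,T]$, where $o(1)$ is in measure in $(x,x')$. Since $F(\sqrt T)\to1$ and $J$ is arbitrary, $F(T)\to e^{-\Psi}$ in measure.

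Extract a subsequence along which this holds almost everywhere for a countable dense family of pairs $(\phi,\phi')$. The bounded first moments extend it to all pairs. Convergence of Laplace functionals implies convergence in law. ∎

### C.3 Two cell problems

Let $Q$ be the centered cube of side $\ell$. For a locally finite measure $M$, define

$$N_{\ell,R}(M)=\ell^{-d}\sup_{\operatorname{Lip}f\le1}\int_Q\nabla f\cdot(a_R*M)\,dy .$$

Define $D_{\ell,R}(M)$ in the same way, with $f$ required to vanish outside $Q$. Each is a supremum of integrals against $M$ over a bounded, equicontinuous family of functions with common compact support. So both are vaguely continuous, and both are bounded by a multiple of the mass that $M$ gives to a fixed ball.

**Lemma 7.** *As $\ell\to\infty$, the means $E\,D_{\ell,R}(\Gamma_\rho)$ and $E\,N_{\ell,R}(\Gamma_\rho)$ have a common limit $\beta(R,\rho)$. It satisfies*

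$$\beta(R,\rho)=\rho^{\frac{d-2}{d-1}}\,\beta\big(R\rho^{\frac1{d-1}},1\big).$$

*The function $\beta(\cdot,1)$ is bounded and has a limit $\beta_d$ at infinity.*

*Proof.* Write $\Gamma=\Gamma_\rho$, $\tau_y\Gamma=\Gamma(\cdot+y)$ and $j(\Gamma)=(a_R*\Gamma)(0)$. Then $E|j|\le R\rho$. The line process is stationary. It is also mixing, because the intensity of the lines that meet two distant balls tends to zero.

Call a measurable vector $\Xi(\Gamma)$ *admissible* if $y\mapsto\Xi(\tau_y\Gamma)$ is almost surely the gradient of a 1-Lipschitz function. Define

$$\beta(R,\rho)=\sup_{\Xi\text{ admissible}}E[\Xi\cdot j].$$

Since $D_{\ell,R}\le N_{\ell,R}$, two inequalities suffice.

*First, $\limsup E\,N_{\ell,R}\le\beta$.* Choose measurably a 1-Lipschitz function $f_\ell(\Gamma,\cdot)$ that attains $N_{\ell,R}(\Gamma)$ up to $1/\ell$. Set

$$\Xi_\ell(\Gamma)=\ell^{-d}\int_Q\nabla f_\ell(\tau_{-z}\Gamma,z)\,dz .$$

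Stationarity gives $E[\Xi_\ell\cdot j]\ge E\,N_{\ell,R}-1/\ell$. After a shift of the integration variable, $\Xi_\ell(\tau_y\Gamma)$ differs by $O(|y|/\ell)$ from

$$\ell^{-d}\int_Q\nabla f_\ell(\tau_{-z}\Gamma,z+y)\,dz,$$

which is a gradient in $y$. Every weak-$*$ limit of $\Xi_\ell$ is thus curl-free and bounded by 1, hence admissible. As $j$ is integrable, the inequality follows.

*Second, $\liminf E\,D_{\ell,R}\ge\beta$.* Let $\Xi$ be admissible, and let $\check\Gamma$ be the reflection of $\Gamma$ through the origin. It has the same law as $\Gamma$, and $j(\check\Gamma)=-j(\Gamma)$. So $-\Xi(\check\Gamma)$ is admissible, has the same value $E[\Xi\cdot j]$, and has the opposite mean. Averaging the two fields, we may assume $E\,\Xi=0$.

Let $f$ be the potential of $\Xi$, with $f(0)=0$. By the ergodic theorem, the gradients of the 1-Lipschitz functions $\ell^{-1}f(\ell\,\cdot)$ converge weakly to zero. Hence $\sup_Q|f|=o(\ell)$ almost surely.

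Clip $f$ between $-\operatorname{dist}(\cdot,Q^c)$ and $\operatorname{dist}(\cdot,Q^c)$. The result is 1-Lipschitz and vanishes outside $Q$. Within $Q$ it differs from $f$ only in a boundary layer whose relative volume tends to zero. The variables $j(\tau_y\Gamma)$ are identically distributed and integrable, so the layer contributes $o(1)$ in expectation. Therefore $E\,D_{\ell,R}\ge E[\Xi\cdot j]-o(1)$.

*Dependence on $\rho$ and $R$.* Dilating the lines of $\Gamma_1$ by $\rho^{-1/(d-1)}$ produces $\Gamma_\rho$, which gives the scaling relation. Campbell's formula and the Fourier slice theorem give

$$\operatorname{Var}\int\psi\,d\Gamma_1=c_d\int|\hat\psi(\xi)|^2|\xi|^{-1}d\xi .$$

The kernel $a_R-a_{R'}$ is bounded and odd, and its Fourier transform has modulus $|\hat\eta(R\xi)-\hat\eta(R'\xi)|/|\xi|$. For $R\le R'$ and $d\ge4$, it follows that

$$|\beta(R,1)-\beta(R',1)|\le E\big|((a_R-a_{R'})*\Gamma_1)(0)\big|\lesssim R^{(3-d)/2}.$$

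Together with $0\le\beta(R,1)\le R$, this completes the proof. ∎

### C.4 Conclusion

Tile $\mathbb R^d$ by cubes of side $\varepsilon\ell$. Restricting a test function to each cube bounds $W_{T,R}$ from above. Gluing 1-Lipschitz functions that vanish outside their own cubes bounds it from below. Averaging over the offset of the tiling gives

$$\int D_{\ell,R}(M_T^x)\,dx\le W_{T,R}\le\int N_{\ell,R}(M_T^x)\,dx.\tag{C.3}$$

Let $\mathcal F$ be either functional. We claim that

$$\int\mathcal F(M_T^x)\,dx\to\int E\,\mathcal F(\Gamma_{\pi(x)})\,dx\qquad\text{in }L^1.$$

The mean of $\mathcal F(M_T^x)$ is bounded by a multiple of a local average of $\pi$. So large $|x|$ contributes uniformly little. On compact sets of $x$, Proposition 2 bounds the second moment of $\mathcal F(M_T^x)$, so we may truncate $\mathcal F$.

For a bounded continuous functional and a compact domain, Lemma 6 shows that the mean of the integral converges and its variance tends to zero. This holds along a subsequence of any sequence, which proves the claim.

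Both cell means are at most $R\pi(x)$. Letting $\ell\to\infty$ in (C.3) and using Lemma 7 gives

$$W_{T,R}\to\int\pi(x)^{\frac{d-2}{d-1}}\,\beta\big(R\pi(x)^{\frac1{d-1}},1\big)\,dx\qquad\text{in }L^1 .$$

Finally let $R\to\infty$. Dominated convergence and (C.2) give the limit in part (a). Part (c), applied to any process satisfying Assumption B, shows that $\beta_d>0$. ∎
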